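# ON THE GAP BETWEEN THE TWO ROOT HULLS OF A CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Manteuffel and Otto estimate the spectrum of a preconditioned matrix $CA$ by intersecting two sets. One is the convex hull of the roots of the $j$th orthogonal polynomial of a conjugate gradient iteration, and the other is the reciprocal hull of the roots of the $j$th residual polynomial. The intersection can be empty. We determine how far apart the two sets can be when $\|I-CA\|_B\le r$, where $0<r<1$ is fixed and $B$ defines the inner product. As $j\to\infty$, the largest possible distance is asymptotic to $\pi\ell(r)/(2\log\log j)$. Here $\ell(r)$ is the greatest length of an arc, within the disk $|z-1|\le r$, of a circle through the origin. Normal matrices attain this rate and constant, with the matrix and initial residual depending on $j$. Under the same norm bound, using the roots of two consecutive steps reduces the distance to $O(\sqrt{\log j/j})$. We also characterize the pairs of polynomials that can occur at a given step for a definite system, by an angle condition that takes the place of interlacing.

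*Key words:* orthogonal polynomials, residual polynomials, Ritz values, harmonic Ritz values, field of values, harmonic measure

## 1. Introduction

### 1.1. Motivation

Consider a conjugate gradient method for a nonsingular system $A\underline x=\underline b$, with nonsingular preconditioner $C$ and Hermitian positive definite inner product matrix $B$ (cf. [AMS90]). Put $T=CA$, $\underline s_0=C(\underline b-A\underline x_0)$ and $\mathcal K_j=sp\{\underline s_0,\ldots,T^{j-1}\underline s_0\}$. The direction vector and the error at step $j$ are

$$\underline p_j=\phi_j(T)\underline s_0,\qquad \underline e_j=T^{-1}\rho_j(T)\underline s_0. \tag{1.1}$$

The orthogonal polynomial $\phi_j$ is monic of degree $j$. The residual polynomial $\rho_j$ has degree at most $j$ and satisfies $\rho_j(0)=1$. They are determined by

$$\underline p_j\perp_B\mathcal K_j,\qquad \underline e_j\perp_B\mathcal K_j. \tag{1.2}$$

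We work with complex data in exact arithmetic. Whenever step $j$ is discussed we assume that $\underline p_j\ne\underline 0$.

Let $\lambda_i$ and $\hat\lambda_i$ be the roots of $\phi_j$ and $\rho_j$. Manteuffel and Otto [MaOt94] proved that $\lambda_i$ lies in the field of values $\mathcal F_B(T)$ and that $1/\hat\lambda_i$ lies in $\mathcal F_B(T^{-1})$. From the convex hull $\mathcal H_j$ of the $\lambda_i$ and the convex hull $\widehat{\mathcal H}_j$ of the $1/\hat\lambda_i$ they formed the spectral estimate

$$\mathcal G_j=\mathcal H_j\cap\widehat{\mathcal H}_j^{-1}\ \subseteq\ \mathcal G=\mathcal F_B(T)\cap\mathcal F_B(T^{-1})^{-1}. \tag{1.3}$$

If $T$ is $B$-self-adjoint positive definite, the two sets of roots interlace [MaOt94, Theorem 3.5], so $\mathcal G_j$ is nonempty for $j\ge2$. In their non-self-adjoint experiments $\mathcal G_j$ was often empty at first, but it soon became useful when the system was definite and well conditioned. Keeping the roots of earlier steps made little difference.

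We ask how much of this behavior can be guaranteed. Define the *gap*

$$d_j=\operatorname{dist}(\mathcal H_j,\widehat{\mathcal H}_j^{-1}), \tag{1.4}$$

which is the amount by which one hull must be enlarged before (1.3) produces a single point. We make the favorable assumption

$$\|I-CA\|_B\le r,\qquad 0<r<1. \tag{1.5}$$

The system is then definite, its condition number in the $B$-norm is at most $(1+r)/(1-r)$, and $\|\underline e_j\|_B\le r^j\|\underline e_0\|_B$. Let $d_j(r)$ be the supremum of $d_j$ over all iterations, of any order, that satisfy (1.5). Our main result is

$$\lim_{j\to\infty}d_j(r)\log\log j=\frac\pi2\,\ell(r),\qquad 
\ell(r)=\max_{|\delta-1|\le r}2\delta\arccos\sqrt{\frac{1-r^2}{\delta(2-\delta)}}. \tag{1.6}$$

Thus the gap must close, but the number of steps needed to guarantee $d_j\le\epsilon$ is doubly exponential in $1/\epsilon$. The examples are diagonal matrices for which $\mathcal G$ is nearly the whole disk $|z-1|\le r$.

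The set $\mathcal G$ and its approximation were developed further in [MaSt96] and [HSZ08]. The difference between Ritz and harmonic Ritz values was related to the progress of GMRES in [GoRo99], and the two families were localized separately in [CaEm12] and [EHJM25]. The closest negative results are those of [DuMe12] and [DDM17], where the Ritz values or the harmonic Ritz values of all steps are prescribed. Those constructions prescribe one family and impose neither normality nor a bound such as (1.5). For a random initial vector, the field of values of the projected matrix is estimated in [ChUr24], but the hulls of the roots are not. We know of no earlier estimate of $d_j(r)$.

Section 2 identifies all pairs $(\phi_j,\rho_j)$ that a definite system can produce. Section 3 derives the upper bound in (1.6), and Section 4 constructs the examples. Section 5 shows that, under (1.5), the roots of one further step close the gap at an algebraic rate.

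### 1.2. Notation

Vectors are underlined. The symbols below will be used without comment.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle_B$ | The $B$-inner product, linear in the first argument. |
| $\mathcal P_k$ | Polynomials of degree at most $k$. |
| $\psi_j$ | The monic multiple of $\rho_j$. |
| $\mathcal S^{-1}$ | The set of reciprocals of points of $\mathcal S$. |
| $\mathcal D_r$ | The closed disk with center $1$ and radius $r$. |
| $D(z,t)$ | The open disk with center $z$ and radius $t$. |
| $\angle(z,J)$ | The angle subtended at $z$ by an interval $J$ of the imaginary axis. |
| $K,\ c$ | Positive constants, independent of $j$, $\epsilon$ and the iteration, which may change from line to line. |

The facts we use about harmonic measure and Green's functions can be found in [GaMa05].

## 2. The Roots for a Definite System

### 2.1. Admissible Pairs

If $0\notin\mathcal F_B(T)$, a rotation places $\mathcal F_B(T)$ and $\mathcal F_B(T^{-1})$ in the open right half-plane. The orthogonal section of $T^{-1}$ onto $\mathcal K_j$ is then nonsingular, so $\rho_j$ has degree exactly $j$ [MaOt94, Theorem 2.3].

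We will need the strict Kalman–Yakubovich–Popov lemma ([Ra96]; see [IwHa05] for complex data). Suppose that $H$ has no eigenvalue on the imaginary axis, and that $\tau+\underline c^*(zI-H)^{-1}\underline u$ has positive real part on that axis and at $\infty$. The lemma gives a Hermitian $P$ such that

$$\begin{bmatrix}P&0\\0&1\end{bmatrix}\begin{bmatrix}H&\underline u\\ \underline c^*&\tau\end{bmatrix}\quad\text{has positive definite Hermitian part.} \tag{2.1}$$

Our use of it is related to the criterion for two companion matrices to have a common Lyapunov function [ShNa03].

**Theorem 2.1.** *Let $\phi=\prod_{i=1}^j(z-\lambda_i)$ and $\psi=\prod_{i=1}^j(z-\hat\lambda_i)$. There is an iteration with $\mathcal F_B(CA)$ in the open right half-plane, $\phi_j=\phi$ and $\psi_j=\psi$ if and only if all $\lambda_i$ and $\hat\lambda_i$ lie in that half-plane and*

$$\Big|\sum_i\angle(\lambda_i,J)-\sum_i\angle(\hat\lambda_i,J)\Big|<\pi \tag{2.2}$$

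*for every bounded or unbounded interval $J$ of the imaginary axis. Matrices of order $j+1$ suffice.*

*Proof.* The left side of (2.2) is the modulus of the change in $\arg(\psi/\phi)$ along $J$. Hence (2.2) holds exactly when, for some complex $\tau$,

$$\operatorname{Re}(\tau\psi/\phi)>0\quad\text{on the imaginary axis and at }\infty. \tag{2.3}$$

Suppose the iteration exists. The roots lie in the right half-plane by the inclusions of [MaOt94]. Put $\underline e=T^{-1}\psi(T)\underline s_0$, a nonzero multiple of $\underline e_j$. Fix $z$ with $\operatorname{Re}z\le0$ and let $w=\psi(z)/\phi(z)$. Since $\psi-w\phi$ vanishes at $z$, there is a $\underline k\in\mathcal K_j$ with

$$T\underline e-w\underline p_j=(T-zI)\underline k.$$

The vector $\underline y=\underline e-\underline k$ satisfies $T\underline y=w\underline p_j-z\underline k$. By (1.2),

$$\langle\underline p_j,\underline e\rangle_B\,\frac{\psi(z)}{\phi(z)}=\langle T\underline y,\underline y\rangle_B-z\|\underline k\|_B^2. \tag{2.4}$$

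Since $\|\underline y\|_B\ge\|\underline e\|_B$, the real part of (2.4) has a positive lower bound independent of $z$. This proves (2.3).

Conversely, assume (2.3). Let $H$ be multiplication by $z$ modulo $\phi$ on $\mathcal P_{j-1}$, in the monomial basis. Let $\underline c^*$ extract the coefficient of $z^{j-1}$, and let $\underline u$ represent $\tau(\psi-\phi)$. Then

$$\tau+\underline c^*(zI-H)^{-1}\underline u=\tau\psi(z)/\phi(z).$$

Call the two factors in (2.1) $B$ and $T$, and take $C=I$. The leading block shows that $PH+H^*P$ is positive definite. The eigenvalues of $H$ lie in the right half-plane, so $P$ is positive definite by Lyapunov's theorem. Thus $B$ defines an inner product, and $\mathcal F_B(T)$ lies in the right half-plane.

Let $\underline s_0$ and $\underline v$ be the first and last coordinate vectors. Then $\mathcal K_j$ is spanned by the first $j$ coordinate vectors, and

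$$\phi(T)\underline s_0=\underline v,\qquad T\underline v=\tau\psi(T)\underline s_0.$$

Since $\underline v\perp_B\mathcal K_j$, both conditions in (1.2) hold. $\square$

### 2.2. Implications

The number $\angle(z,J)/\pi$ is the harmonic measure of $J$ at $z$. So (2.2) says that, after both sets of roots are swept onto the imaginary axis, their masses in any interval differ by less than one. We use the following consequence.

**Lemma 2.2.** *If (1.5) holds, then $\mathcal H_j$ and $\widehat{\mathcal H}_j^{-1}$ lie in $\mathcal D_r$, and*

$$\Big|\frac{\phi_j'(z)}{\phi_j(z)}-\frac{\psi_j'(z)}{\psi_j(z)}\Big|\le\frac1{|\operatorname{Re}z|}\qquad\text{for }\operatorname{Re}z<0. \tag{2.5}$$

*Proof.* Clearly $\mathcal F_B(T)\subseteq\mathcal D_r$. Let $\|\underline y\|_B=1$ and $w=\langle T^{-1}\underline y,\underline y\rangle_B$. Square the inequality $\|T^{-1}\underline y-\underline y\|_B\le r\|T^{-1}\underline y\|_B$ and use $|w|\le\|T^{-1}\underline y\|_B$. This gives $|w-1|\le r|w|$, so $\mathcal F_B(T^{-1})\subseteq\mathcal D_r^{-1}$, and the inclusions follow. By (2.4), a multiple of $\psi_j/\phi_j$ maps the left half-plane into the right one. The Schwarz–Pick lemma gives (2.5). $\square$

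The slow rate in (1.6) is caused by the use of two different kinds of hull. The roots are the eigenvalues of the section of $T$ and of the inverse of the section of $T^{-1}$. These operators have norm at most $1+r$ and differ by rank at most one [MaOt94, Section 3.1]. Comparing traces shows that the *ordinary* convex hulls of the two sets of roots are within $4/j$ of each other.

In a reciprocal hull, two points are joined by an arc of a circle, or line, through the origin.

**Lemma 2.3.** *A circle or line through the origin meets $\mathcal D_r$ in a set of length at most $\ell(r)$. Equality holds for some circle with diameter $[0,\delta]$, $\delta>0$.*

*Proof.* On the circle $z=\delta e^{i\theta}\cos\theta$ we have $|dz|=\delta\,d\theta$ and $|z-1|^2=1-\delta(2-\delta)\cos^2\theta$. Hence $\ell(r)$ is the maximum over these circles.

Consider any other circle through the origin, of radius $b$, and put $b_0=(1+r^2)/2$. If $b\ge b_0$, the length is at most $2b\arcsin(r/b)\le2b_0\arcsin(r/b_0)$. The last value is attained for $\delta=2b_0$, and it also bounds the length for a line.

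If $b<b_0$, let $t\ge1-b$ be the distance from the center to $1$. The half-angle of the arc has cosine $(t^2+b^2-r^2)/(2bt)$, which increases with $t$ in this range. So the arc is longest when the center is on the positive axis. $\square$

We record one more geometric fact. Put $a=(1-r)/8$. Let $\mathcal U$ be one of the open sides of a circle or line through $0$ and a point $z_*\in\mathcal D_{r+a}$, and let $n_*$ be its inner unit normal at $z_*$.

**(A)** *The region $\mathcal U$ contains $D(z_*+3an_*,3a)$. Moreover, $z_*+an_*$ is joined to $-1$ by a path of bounded length that lies in $\operatorname{Re}z\ge-3/2$ and keeps a distance at least $a$ from $\mathcal D_r\setminus\mathcal U$.*

Indeed, $\partial\mathcal U$ has radius at least $|z_*|/2>3a$. The path runs inside $\mathcal U$ at distance $a$ from the shorter boundary arc between $z_*$ and $0$. It then goes straight to $0$ and on to $-1$.

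## 3. An Upper Bound for the Gap

In this section we carry the estimate (2.5) into the channel between the hulls. We use Harnack's inequality in the following form. If $\omega$ is positive and harmonic on a simply connected domain with conformal radius $R$ at $z$, then

$$|\nabla\log\omega(z)|\le2/R. \tag{3.1}$$

The conformal radius is at least the distance to the boundary. At the center of a strip of width $\epsilon$ it is $2\epsilon/\pi$.

**Theorem 3.1.** *For each $0<r<1$ we have $\limsup_{j\to\infty}d_j(r)\log\log j\le\pi\ell(r)/2$.*

*Proof.* Write $\mathcal E=\mathcal H_j$ and $\mathcal W=\widehat{\mathcal H}_j^{-1}$, and suppose that $d_j\ge\epsilon$ with $\epsilon$ small. Error terms refer to $\epsilon\to0$ and depend only on $r$. Put

$$g=\frac1j\Big(\frac{\phi_j'}{\phi_j}-\frac{\psi_j'}{\psi_j}\Big).$$

Remove from the sphere the closed $\epsilon^2$-neighborhood of $\mathcal E\cup\mathcal W$ and the closure of $D(-3,1)$. Let $\Omega$ be the remaining component that contains $\infty$, and let $\omega$ be the harmonic measure of $\partial D(-3,1)$ in $\Omega$. We have $|g|\le2/\epsilon^2$ in $\Omega$, and $|g|\le1/j$ on $\partial D(-3,1)$ by (2.5). The maximum principle gives

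$$\log|g|\le\log(2/\epsilon^2)-\omega\log j\qquad\text{in }\Omega. \tag{3.2}$$

Let $\Gamma$ be the set of points at distance $\epsilon/2$ from $\mathcal E$. It is a convex $C^1$ curve of length at most $2\pi$, and it separates $\mathcal E$ from $\mathcal W$. Since $\oint_\Gamma g\,dz=2\pi i$, we have $|g|\ge1$ somewhere on $\Gamma$. We now bound $\omega$ from below on $\Gamma$.

*(i) One point of $\Gamma$.* The set $\mathcal W^{-1}$ is convex and disjoint from $\mathcal E^{-1}$. So for some $|\tau|=1$ the maximum of $\operatorname{Re}(\tau/z)$ over $\mathcal E\cup\mathcal W$ is attained at a point $z_*\in\mathcal E$. The region

$$\mathcal U=\{z:\operatorname{Re}(\tau/z)>\operatorname{Re}(\tau/z_*)\}$$

misses both hulls. Follow the path in (A) from $-1$, and then follow the normal down to $z_*+(\epsilon/2)n_*\in\Gamma$. This shows that $\Gamma\subset\Omega$. Since $\omega(-1)\ge c$, integrating (3.1) gives $\log\omega\ge-K\log(1/\epsilon)$ at the endpoint.

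*(ii) Variation along $\Gamma$.* The open $(\epsilon/2-\epsilon^2)$-neighborhood of $\Gamma$ lies in $\Omega$, so $|\nabla\log\omega|\le5/\epsilon$ on $\Gamma$.

Parametrize $\Gamma$ periodically by arc length. Call a point *straight* if the tangent turns by at most $\epsilon^{1/2}$ over the parameter interval of length $2\epsilon^{3/4}$ centered there. The total turning is $2\pi$, so by Fubini's theorem the other points have total length at most $4\pi\epsilon^{1/4}$.

At a straight point this arc stays within $\epsilon^{5/4}$ of its tangent line. The point is therefore the center of a rectangle in $\Omega$ of length $\epsilon^{3/4}$ and width $(1-o(1))\epsilon$. By (3.1), $|\nabla\log\omega|\le(\pi+o(1))/\epsilon$ there. Consequently, the variation of $\log\omega$ along an arc of $\Gamma$ of length $l$ is at most

$$(\pi l+o(1))/\epsilon. \tag{3.3}$$

*(iii) The part of $\Gamma$ that faces $\mathcal W$.* The nearest-point projection from the exterior of $\Gamma$ onto $\Gamma$ does not increase lengths. Since $\mathcal W$ is homeomorphic to a convex set, the arc length coordinate of this projection lifts to a continuous real function on $\mathcal W$. By Lemma 2.3, any two points of $\mathcal W$ are joined in $\mathcal W$ by an arc of length at most $\ell(r)$. Hence $\mathcal W$ projects into an arc of $\Gamma$ of length at most $\ell(r)$. Extend this arc by $\sqrt\epsilon$ at both ends and call the result $J$. It may be all of $\Gamma$.

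At a point of $\Gamma\setminus J$, consider the exterior tangent disk of radius $\sqrt\epsilon$. It projects to within arc distance $\sqrt\epsilon$ of that point, so it misses $\mathcal W$. The centers of these disks form a curve of bounded length at distance at least $\sqrt\epsilon$ from both hulls. The radius joining a center to $\Gamma$ stays at distance at least $\epsilon/4$ from both hulls. By (3.1), the oscillation of $\log\omega$ on $\Gamma\setminus J$ is $O(\epsilon^{-1/2})$.

Any two points of $\Gamma$ divide it into two arcs, one of which contains at most half the length of $J$. Combining (i), (3.3) and (iii), we obtain

$$\min_\Gamma\log\omega\ge-\frac{\pi\ell(r)/2+o(1)}{\epsilon}.$$

Using (3.2) at a point where $|g|\ge1$ now yields $\log\log j\le(\pi\ell(r)/2+o(1))/\epsilon$. If $\beta>\pi\ell(r)/2$ and $\epsilon=\beta/\log\log j$, this fails for large $j$. $\square$

## 4. Construction of the Examples

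In this section we first find two disjoint regions that carry probability measures with many equal moments. We then replace the measures by polynomials, and finally realize the polynomials by a diagonal matrix.

### 4.1. The Regions

Let $\delta$ be as in Lemma 2.3. For small $\eta>0$ and $|\theta|\le\arcsin r$, define

$$R(\theta)=\delta\cos\theta+\eta|\theta|^3. \tag{4.1}$$

This function is $C^2$ but is not analytic at $0$. It satisfies

$$R''+R\ge0,\qquad (1/R)''+1/R=(2/\delta)\sec^3\theta+O(\eta)>0. \tag{4.2}$$

Recall that a function $te^{i\theta}\mapsto t\,k(\theta)$ is convex on a convex sector when $k''+k\ge0$. Hence

$$\mathcal Q=\{te^{i\theta}:0\le t\le R(\theta),\ |\theta|\le\arcsin r\}$$

is convex. For $r_1<r$ put

$$\mathcal E_\epsilon=\{z\in\mathcal D_{r_1}:D(z,\epsilon)\subseteq\mathcal Q\},\qquad 
\mathcal W=\{te^{i\theta}\in\mathcal D_{r_1}:t\ge R(\theta)\}. \tag{4.3}$$

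The set $\mathcal E_\epsilon$ is convex, and $\mathcal W^{-1}$ is convex by the first inequality in (4.2). Also $\operatorname{dist}(\mathcal E_\epsilon,\mathcal W)\ge\epsilon$.

Let $\gamma=\{R(\theta)e^{i\theta}:|\theta|\le\theta_0\}$ be an arc in the interior of $\mathcal D_{r_1}$, and let $2L$ be its length. By Lemma 2.3 we can make $2L$ as close to $\ell(r)$ as we wish, choosing first $\theta_0$, then $r_1$ close to $r$, and then $\eta$ small. These choices are now fixed.

**Lemma 4.1.** *Let $0<\beta<\pi L$. For all sufficiently small $\epsilon$, no nonconstant polynomial $f$ of degree at most $e^{\beta/\epsilon}$ has $\operatorname{Re}f\le0$ on $\mathcal E_\epsilon$ and $\operatorname{Re}f\ge0$ on $\mathcal W$.*

*Proof.* Near $\gamma$ use coordinates $(\sigma,t)$. Here $\sigma$ is arc length from the midpoint $z=\delta$, and $t$ is signed distance from $\partial\mathcal Q$, positive outside. For small fixed $t_0$ these are $C^1$ coordinates on $|\sigma|\le L+t_0$, $|t|\le2t_0$, and this region lies in $\mathcal D_{r_1}$. In it, $\mathcal W$ is given by $t\ge0$ and $\mathcal E_\epsilon$ by $t\le-\epsilon$.

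Suppose that such polynomials, of degrees $m\le e^{\beta/\epsilon}$, exist for a sequence $\epsilon\to0$. Put $u=\operatorname{Re}f$, and let $z_\pm$ be the points $(0,\pm t_0/2)$. Scale $f$ so that $u(z_+)-u(z_-)=1$. Then $|u(z_\pm)|\le1$.

Apply (3.1) to $u$ in $\mathcal W$ and to $-u$ in $\mathcal E_\epsilon$, along paths on which first $t$ and then $\sigma$ is constant. Since $|f'|=|\nabla u|$, we get

$$|f'|\le K\operatorname{dist}(t,[-\epsilon,0])^{-K}\qquad\text{for }|\sigma|\le L,\ |t|\le t_0. \tag{4.4}$$

In particular $f'$ is bounded on a fixed disk about $z_+$. As its degree is less than $m$, it follows that $|f'|\le K^m$ on $\mathcal D_r$.

Consider the channel

$$\mathcal S=\{|\sigma|<L,\ -\epsilon-\epsilon^2<t<\epsilon^2\}.$$

We have $\log|f'|\le K\log(1/\epsilon)$ on its long sides and $\log|f'|\le Km$ on its ends. Put $\sigma_0=L-\beta/\pi>0$, and take a point of $\mathcal S$ with $|\sigma|\le\sigma_0$.

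By Beurling's inequality [GaMa05, Section IV.5], the harmonic measure of an end at this point is at most $(8/\pi)e^{-\pi\Lambda}$. Here $\Lambda$ is the extremal distance from that end to the cross-section through the point. Suppose their $\sigma$-coordinates differ by $l$, so that $l\ge\beta/\pi$. Curves joining them have length at least $(1-K\epsilon)l$, and the region between them has area at most $(1+K\epsilon)\epsilon l$. Therefore $\Lambda\ge l/\epsilon-K$, and the two ends have harmonic measure at most $Ke^{-\beta/\epsilon}\le K/m$. We conclude that

$$\log|f'|\le K\log(1/\epsilon)\qquad\text{on }\mathcal S\cap\{|\sigma|\le\sigma_0\}. \tag{4.5}$$

Together, (4.4) and (4.5) give $|f'|\le K|t|^{-K}$ on the fixed box $|\sigma|<\sigma_0$, $|t|<t_0$. The function $\log|t|$ is integrable there. The area sub-mean value inequality for $\log|f'|$ therefore bounds $f'$ on compact subsets of the box, uniformly in $\epsilon$. (This is an elementary case of the Levinson–Sjöberg normality principle.)

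A subsequence of the functions $u$ converges to a harmonic function $u_0$ on the box. It is nonconstant, since $u_0(z_+)-u_0(z_-)=1$. It is nonnegative for $t>0$ and nonpositive for $t<0$, so it vanishes on $\gamma$. By Hopf's lemma its normal derivative at $z=\delta$ is nonzero, and the normal there is radial. The analytic implicit function theorem then makes $R$ real analytic near $\theta=0$. This contradicts (4.1). $\square$

### 4.2. The Polynomials

**Lemma 4.2.** *Fix $0<\beta<\pi L$ and $r_1<r_3<r$. For all large $j$ there are monic polynomials $\phi,\psi$ of degree $j$, and a number $\epsilon=(\beta+o(1))/\log\log j$, with the following properties.*

*i) The roots of $\psi$ lie in $\mathcal W$, and the roots of $\phi$ lie within $1/\log j$ of $\mathcal E_\epsilon$.*

*ii) As $j\to\infty$, $\psi/\phi\to1$ uniformly on $|z-1|\ge r_3$.*

*Proof.* Fix $r_2\in(r_1,r_3)$ and put

$$m=\lceil\log j/\log(r_2/r_1)\rceil,\qquad \epsilon=\beta/\log m.$$

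Map $\mathcal E_\epsilon$ and $\mathcal W$ into $\mathbb C^m$ by $z\mapsto((z-1)^i)_{i=1}^m$. The convex hulls of the images intersect, since a separating real functional would contradict Lemma 4.1. By Carathéodory's theorem there are probability measures on $\mathcal E_\epsilon$ and on $\mathcal W$, each with at most $2m+1$ atoms, whose first $m$ moments agree.

Multiply the weights of each measure by $j$, and round them up or down to integers with sum $j$. Use these as multiplicities to form monic polynomials $\tilde\phi$ and $\psi$, with roots in $\mathcal E_\epsilon$ and $\mathcal W$ respectively.

The $i$th power sums of their roots, taken about $1$, differ by at most $(4m+2)r_1^i$ for $i\le m$, and by at most $2jr_1^i$ for $i>m$. Let $h=\log(\psi/\tilde\phi)$, with $h(\infty)=0$. Its Laurent series gives

$$|h(z)|\le K\log j\qquad\text{for }|z-1|\ge r_2. \tag{4.6}$$

We remove this error by splitting a multiple root. Let $z_1$ be a root of $\tilde\phi$ of multiplicity at least $j/(2m+1)$, and put $\zeta=1/(z-z_1)$. In this variable the set $|z-1|\ge r_2$ is a disk. The set $|z-1|\ge r_3$ lies in a smaller concentric disk, and the ratio of radii can be fixed independently of $z_1\in\mathcal D_{r_1}$.

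Truncate the Taylor series of $h$ about the center of this disk, and subtract the value of the truncation at $\zeta=0$. We obtain a polynomial $P$ of degree at most $k=\lceil K\log\log j\rceil$ with

$$P(0)=0,\qquad |P(\zeta)-h(z)|\le1/\log j\quad\text{for }|z-1|\ge r_3. \tag{4.7}$$

Let $N=\lfloor\sqrt j\rfloor$ and define

$$\phi(z)=\tilde\phi(z)\big(1+P(\zeta)/N\big)^N.$$

For large $j$ we have $Nk\le j/(2m+1)$, so $\phi$ is a monic polynomial of degree $j$. On $|z-1|\ge r_3$,

$$\log(\psi/\phi)=h-P+O(\log^2j/N)\to0,$$

which proves ii).

By (4.6) and (4.7), $|P|\le K\log j$ on $|\zeta|\le1/2$. Hence $|P(\zeta)|\le K(2|\zeta|)^k\log j$ elsewhere. A new root of $\phi$ satisfies $P(\zeta)=-N$, so

$$|z-z_1|\le2(K\log j/N)^{1/k}\le\exp(-c\log j/\log\log j).$$

This proves i) for large $j$. $\square$

### 4.3. The Matrix

The last step adapts the Bernstein–Szegő weight $1/|\phi|^2$ (cf. [Sz75]). We choose the curve that carries the weight so that the second condition in (1.2) holds along with the first.

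**Theorem 4.3.** *Let $0<r_0<r<1$ and $0<\beta_0<\pi\ell(r)/2$. For every sufficiently large $j$ there are a diagonal matrix $A$ of order at most $5j$ and an initial residual such that, with $C=I$ and $B=A^*A$,*

$$\|I-A\|_B\le r,\qquad \mathcal G\supseteq\mathcal D_{r_0},\qquad d_j\ge\frac{\beta_0}{\log\log j}. \tag{4.8}$$

*Proof.* Make the choices of Section 4.1 with $r_1\ge r_0$ and $\pi L>\beta_0$. Fix $\beta\in(\beta_0,\pi L)$ and $r_1<r_3<r_4<r$. Take $\phi$ and $\psi$ from Lemma 4.2, and put

$$G(z)=z\,\phi(z)/\psi(z).$$

The function $G(z)-z$ is analytic on $|z-1|\ge r_3$, including $\infty$. By the maximum principle it tends to zero uniformly there. Thus, for large $j$, the points of this region where $|G-1|=r_4$ form an analytic Jordan curve $\Gamma$, which tends in the $C^1$ sense to the circle $|z-1|=r_4$. The roots of $\phi$ and $\psi$ are inside $\Gamma$, and $|G-1|>r_4$ outside it.

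On $\Gamma$ we have

$$\frac1{\overline G}=\Big(1+\frac{r_4^2}{G-1}\Big)^{-1}. \tag{4.9}$$

The right side is analytic on and outside $\Gamma$, including $\infty$, because $r_4<1$. Let $\nu$ be harmonic measure on $\Gamma$ at $\infty$. For $q\in\mathcal P_{j-1}$, the function $q/\phi$ is analytic in the same region and vanishes at $\infty$. Therefore

$$\int\frac q\phi\,d\nu=0,\qquad \int\frac q\phi\,\frac1{\overline G}\,d\nu=0\qquad(q\in\mathcal P_{j-1}). \tag{4.10}$$

These are $4j$ real conditions on $\nu$. Divide $\Gamma$ into $j$ arcs of equal length, each of which has positive measure. The mean of a bounded measurable function with values in a Euclidean space lies in the convex hull of its values. By Carathéodory's theorem we may therefore replace $\nu$ by positive masses $\nu_k$ at $n\le5j$ distinct points $z_k\in\Gamma$, preserving (4.10) and the mass of each arc. We must have $n\ge j+1$. Otherwise some $q\in\mathcal P_{j-1}$ would agree with $\phi$ at every $z_k$, contrary to (4.10).

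Let $A=\operatorname{diag}(z_k)$, and let $\underline s_0$ have entries $\sqrt{\nu_k}/|z_k\phi(z_k)|$. With $B=A^*A$, the two sums in (4.10) are

$$\langle q(A)\underline s_0,\phi(A)\underline s_0\rangle_B\quad\text{and}\quad\langle q(A)\underline s_0,A^{-1}\psi(A)\underline s_0\rangle_B.$$

By (1.2), $\phi_j=\phi$ and $\rho_j=\psi/\psi(0)$. Since $\mathcal E_\epsilon$ and $\mathcal W^{-1}$ are convex, Lemma 4.2 gives $d_j\ge\epsilon-1/\log j$. This is the last claim in (4.8).

The matrix $A$ is $B$-normal with spectrum in $\mathcal D_r$, which gives the first claim. Its spectrum tends to the full circle $|z-1|=r_4$ in the Hausdorff metric. Hence $\mathcal F_B(A)\supseteq\mathcal D_{r_0}$ and $\mathcal F_B(A^{-1})\supseteq\mathcal D_{r_0}^{-1}$ for large $j$, which gives the second. $\square$

Theorems 3.1 and 4.3 together yield the main result.

**Corollary 4.4.** *The limit (1.6) holds for every $0<r<1$. It is unchanged if the supremum defining $d_j(r)$ is restricted to normal $A$ of order at most $5j$, with $C=I$ and $B=A^*A$.*

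## 5. Saving the Roots of Two Steps

In this section we show that the behavior in Theorem 4.3 disappears when the roots of consecutive steps are combined. The proof writes $\psi_j/\phi_j$ in terms of logarithmic derivatives, a device familiar from Nevanlinna's second main theorem and the Mason–Stothers theorem.

**Theorem 5.1.** *Assume (1.5), $j\ge2$ and $\underline p_{j+1}\ne\underline0$. Let $\mathcal W^{-1}$ be the convex hull of the reciprocals of the roots of $\rho_j\rho_{j+1}$. Then*

$$\operatorname{dist}(\mathcal H_j,\mathcal W)\le K\sqrt{\log j/j}, \tag{5.1}$$

*where $K$ depends only on $r$.*

*Proof.* Both sets lie in $\mathcal D_r$. It suffices to prove $j\epsilon^2\le K\log j$ whenever $1/j\le\epsilon\le a$ and their distance is at least $\epsilon$. Let $\Gamma$ be the curve at distance $\epsilon/2$ from $\mathcal H_j$.

With $\underline e=\psi_j(0)\underline e_j$, the conjugate gradient update gives

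$$S:=\frac{\rho_{j+1}}{\rho_j}=1-\kappa z\frac{\phi_j}{\psi_j},\qquad \kappa=\frac{\langle\underline e,\underline p_j\rangle_B}{\|\underline p_j\|_B^2}.$$

Since $T\underline e-\underline p_j\in\mathcal K_j$, we have $\langle\underline p_j,\underline e\rangle_B=\langle T\underline e,\underline e\rangle_B$. This has modulus at least $(1-r)\|\underline e\|_B^2$, so the Cauchy–Schwarz inequality gives $0<|\kappa|\le1/(1-r)$. Put $g_1=S'/S$ and $g_2=S'/(S-1)$. Then

$$\psi_j/\phi_j=\kappa z\,(g_1-g_2)/g_1. \tag{5.2}$$

Within distance $\epsilon/4$ of $\Gamma$, partial fractions give $|g_1|+|g_2|\le Kj/\epsilon\le Kj^2$. The poles of $g_1$ lie in $\mathcal W$. On

$$\Omega=\{z:\operatorname{dist}(z,\mathcal W)>\epsilon/8\}\cup\{\infty\}$$

the function $zg_1$ is thus analytic and bounded by a number $M\le Kj^2$. It equals $1$ at $\infty$, because $\deg\rho_{j+1}=\deg\rho_j+1$. Hence $v=\log(M/|zg_1|)$ is nonnegative and superharmonic on $\Omega$, with $v(\infty)\le K\log j$.

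Fix $\zeta\in\Gamma$. Replace $v$ in $D(\zeta,\epsilon/4)$ by its Poisson integral, and call the resulting superharmonic function $v^*$. Since $\log|\psi_j/\phi_j|$ is harmonic near this disk, averaging the logarithm of the modulus of (5.2) gives

$$\log|\psi_j(\zeta)/\phi_j(\zeta)|\le K\log j+v^*(\zeta). \tag{5.3}$$

By Harnack's inequality, $v^*\ge v^*(\zeta)/3$ on $D(\zeta,\epsilon/8)$.

Separate the convex sets $D(\zeta,\epsilon/2)^{-1}$ and $\mathcal W^{-1}$ by a line tangent to the first. This gives a region $\mathcal U$ as in (A), disjoint from $\mathcal W$, with $\zeta=z_*+(\epsilon/2)n_*$. The disk of radius $a$ centered at $z_*+(a+\epsilon/4)n_*$ lies in $\Omega$, and $\zeta$ is at distance $\epsilon/4$ from its boundary.

The Green's function of this disk with pole $\zeta$ is at most $K$ on $\partial D(\zeta,\epsilon/8)$, and at least $c\epsilon$ on the concentric disk of radius $a/2$. By the minimum principle, $v^*\ge c\epsilon\,v^*(\zeta)$ on the latter disk. A bounded chain of disks along the path in (A) carries this bound to a fixed disk about $-1$, and the minimum principle then carries it to $\infty$. Thus $v^*(\zeta)\le K\log j/\epsilon$, and (5.3) gives

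$$\max_\Gamma\log|\psi_j/\phi_j|\le K\log j/\epsilon. \tag{5.4}$$

Outside $\Gamma$ the function $\psi_j/\phi_j$ is analytic, equals $1$ at $\infty$, and has $j$ zeros. Each zero is at distance at least $\epsilon/2$ from $\Gamma$. The exterior Green's function of $\Gamma$, with pole at $\infty$, is at least $c\epsilon$ at such a point. To see this, enclose $\Gamma$ in a half-disk of radius $3$ whose flat side is tangent to $\Gamma$ and centered at the point nearest the zero. Jensen's inequality and (5.4) now give $cj\epsilon\le K\log j/\epsilon$. $\square$

The same bound holds for the hulls formed from all roots through step $j+1$, since they contain the two sets in (5.1).

## 6. Concluding Remarks

For definite systems, condition (2.2) is all that remains of interlacing at a single step. Under (1.5) it forces the two hulls together, but only at the rate (1.6). Normality, a condition number close to one and rapid convergence of the iteration do not improve the order of this rate. The length $\ell(r)$ enters because it is the longest channel that can lie between a convex set and a reciprocal hull in $\mathcal D_r$.

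These are asymptotic worst-case results. The matrix and initial residual in Theorem 4.3 are chosen for the step $j$, so the theorem does not conflict with the experiments in [MaOt94]. It shows that the single-step behavior observed there cannot be deduced from definiteness and conditioning alone.

Theorem 5.1 gives a reason to keep roots from more than one step. It bounds only the distance between the hulls and does not assert that they intersect. We do not claim that its exponent $1/2$ is optimal.
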